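# Smoothness, Step Sizes and Finite Convergence of the Proximal Point Algorithm in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine which step sizes $r_n$ force the proximal point algorithm to terminate on every continuous monotone variational inequality with a weakly sharp solution set. Consider the class of uniformly convex Banach spaces whose duality mapping has modulus of continuity $O(\omega)$ on bounded sets, where $\omega(t)/t^\gamma$ is nonincreasing for some $\gamma\in(0,1)$. Termination holds throughout this class if and only if $\{r_n\}$ cannot be cut into consecutive blocks whose $j$th sum is $O(\omega(2^{-j}))$. For every other sequence, it fails after an arbitrarily small renorming of any infinite-dimensional space in the class. Hence $\sum r_n=\infty$ suffices for the class exactly when $\omega$ satisfies the Dini condition, and the exact condition over all uniformly convex and uniformly smooth spaces is $\limsup r_n>0$. In finite dimension, $\sum r_n=\infty$ is necessary and sufficient for every smooth and strictly convex norm.

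**Keywords** Variational inequality problem · Weak sharpness · Finite termination · Proximal point algorithm · Duality mapping · Dini condition · Renorming

**Mathematics Subject Classifications (2020)** 49J40 · 47J25 · 47H05 · 46B03 · 46B20 · 90C25

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a smooth, strictly convex and reflexive real Banach space $E\neq\{0\}$, and let $F:C\to E^*$ be monotone and continuous. We consider the problem of finding $\bar x\in C$ with

$$\langle x-\bar x,F(\bar x)\rangle\ge 0\quad\text{for all }x\in C, \tag{1}$$

and suppose that its solution set $S$ is nonempty. Given $x_1\in E$ and step sizes $r_n>0$, the proximal point algorithm defines $x_{n+1}\in C$ by

$$\langle y-x_{n+1},\,r_nF(x_{n+1})+Jx_{n+1}-Jx_n\rangle\ge0\quad\text{for all }y\in C, \tag{2}$$

where $J$ is the duality mapping. The algorithm *terminates* if $x_n\in S$ for some $n$.

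Termination was proved by Rockafellar [17] under an interiority condition and by Ferris [8] for sharp minima. Weak sharpness, developed by Burke and Ferris [5] and by Marcotte and Zhu [13], has since become the standard hypothesis, and Hu and Song [9] carried it over to Banach spaces. Matsushita and Xu [14, Theorem 2] proved that it implies termination of (2) under three further assumptions: $E$ is uniformly convex and uniformly smooth, $\liminf r_n>0$, and either $F$ is paramonotone or $\{x_n\}$ converges strongly. For Hilbert spaces the last assumption was removed in [15]; see also [2].

The first two assumptions are the subject of this paper. For convex minimization in Euclidean space, the much weaker condition $\sum r_n=\infty$ is enough [3, Section 5.1]. One might therefore take the step size condition in [14] for an artifact of the proof. We show that it is almost necessary, because there is an exact trade-off between the smoothness of the norm and the size of the steps.

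Let $\omega$ be a modulus of continuity such that $\omega(t)/t^\gamma$ is nonincreasing for some $\gamma\in(0,1)$. Call $E$ *$\omega$-smooth* if $J$ has modulus $O(\omega)$ on the unit ball. Call $\{r_n\}$ *$\omega$-summable* if it can be cut into consecutive blocks whose $j$th sum is $O(\omega(2^{-j}))$. For weakly sharp problems we prove the following.

1. If $E$ is uniformly convex and $\omega$-smooth and $\{r_n\}$ is not $\omega$-summable, then (2) terminates. Neither paramonotonicity nor strong convergence is assumed.
2. If such an $E$ is infinite-dimensional and $\{r_n\}$ is $\omega$-summable, then termination fails for some arbitrarily close norm of the same kind. It fails already for a linear objective on a compact convex set.
3. If $E$ is finite-dimensional, then $\sum r_n=\infty$ implies termination, however poor the modulus of $J$ is.

Two earlier ideas are related to our arguments. Bolte, Daniilidis, Ley and Mazet [4] used an integral growth condition of Dini type to obtain the Kurdyka–Łojasiewicz inequality for convex functions on Hilbert spaces. The Dini case of the first result is a dual counterpart of that argument. For the third result we measure the growth of a convex hull by integrating its support function, as Manselli and Pucci [12] did for steepest descent curves; see also [7]. Their method needs the rest of the curve to lie in a uniformly pointed cone. Here only a half-space is available, so we add an induction on the dimension.

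Section 2 fixes the terminology. Section 3 contains the renorming and the other auxiliary results. The three results above are proved in Section 4. Section 5 derives explicit criteria, including the one for $L^p$ spaces.

## 2 Basic Definitions and Preliminaries

We write $\mathbf N=\{1,2,\dots\}$ and $\mathbf N_0=\mathbf N\cup\{0\}$. The mapping $J$ is the Gâteaux derivative of $\frac12\|\cdot\|^2$. It is monotone, homogeneous and bijective. The function

$$D(x,y):=\tfrac12\|x\|^2-\langle x,Jy\rangle+\tfrac12\|y\|^2$$

vanishes only when $x=y$, and direct computation gives

$$\tfrac12(\|x\|-\|y\|)^2\le D(x,y)\le\langle x-y,Jx-Jy\rangle, \tag{3}$$

$$D(x,y)=D(x,w)+D(w,y)+\langle x-w,Jw-Jy\rangle. \tag{4}$$

If $E$ is uniformly convex and $\{y_n\}$ is bounded, then by [10, Proposition 2],

$$D(w_n,y_n)\to0\ \Longrightarrow\ \|w_n-y_n\|\to0. \tag{5}$$

The set $S$ is closed and convex. We denote by $P_Sx$ and $\Pi_Sx$ the unique minimizers over $S$ of $\|\cdot-x\|$ and $D(\cdot,x)$, respectively. With $T$, $N$ and $^\circ$ denoting tangent, normal and polar cones, one has $J(x-P_Sx)\in N_S(P_Sx)$; see [1]. Following [9, 14], $S$ is *weakly sharp* if

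$$-F(z)\in\operatorname{int}\bigcap_{p\in S}\bigl(T_C(p)\cap J^{-1}N_S(p)\bigr)^\circ\quad\text{for all }z\in S. \tag{6}$$

The point $x_{n+1}$ in (2) exists and is unique; see [16] and [14, Section 5]. In particular, the sequence is constant once it enters $S$. By (2) and (4), every $z\in C$ satisfies

$$\begin{aligned} r_n\langle x_{n+1}-z,F(x_{n+1})\rangle&\le\langle x_{n+1}-z,Jx_n-Jx_{n+1}\rangle\\ &=D(z,x_n)-D(z,x_{n+1})-D(x_{n+1},x_n).\end{aligned} \tag{7}$$

For $z\in S$ the left side is nonnegative. Hence $\{D(z,x_n)\}$ is nonincreasing and $\{x_n\}$ is bounded.

**Definition 1** A positive sequence $\{r_n\}$ is *terminating* for $(E,\|\cdot\|)$ if (2) terminates for every $x_1\in E$ and every problem (1) with $F$ monotone and continuous and $S$ nonempty and weakly sharp.

*Example 1* A summable sequence is never terminating. Take a unit vector $e$, $C=\{te:t\ge0\}$, $F\equiv Je$ and $x_1=(1+\sum r_n)e$. Then $S=\{0\}$ is weakly sharp and $x_{n+1}=x_n-r_ne\ne0$ for all $n$.

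**Definition 2** A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(0+)=0$ and $\omega(t)/t^\gamma$ is nonincreasing for some $\gamma\in(0,1)$. We put $\omega(0)=0$. The space $E$ is *$\omega$-smooth* if there is $K>0$ such that

$$\|Jx-Jy\|\le K\omega(\|x-y\|) \tag{8}$$

on the unit ball.

By homogeneity, (8) then holds on every ball, with $K$ depending on the radius. We shall often use that $\omega(at)\le a\omega(t)$ for $a\ge1$.

Uniform smoothness is equivalent to uniform continuity of $J$ on the unit ball [6]. Thus $E$ is uniformly smooth if and only if it is $\omega$-smooth for some modulus. Indeed, one can take for $\omega(t)$ the supremum of $\|Jx-Jy\|\min\{1,(t/\|x-y\|)^{1/2}\}$ over distinct $x,y$ in the unit ball.

**Definition 3** A positive sequence $\{r_n\}$ is *$\omega$-summable* if there are $K>0$ and a nondecreasing map $\pi:\mathbf N\to\mathbf N_0$ such that

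$$\sum_{n:\,\pi(n)=j}r_n\le K\omega(2^{-j})\quad\text{for all }j\in\mathbf N_0. \tag{9}$$

The blocks $\pi^{-1}(j)$ may be empty or infinite. In particular, every summable sequence is $\omega$-summable.

## 3 Lemmas

The first lemma makes weak sharpness locally uniform. Its use of the metric projection is taken from [14, proof of Theorem 1].

**Lemma 1** *Suppose that (6) holds and let $\bar z\in S$. There are $\alpha>0$ and a neighborhood $W$ of $\bar z$ in $S$ such that*

$$\langle x-z,F(x)\rangle\ge\alpha\|x-P_Sx\|\quad\text{for all }x\in C,\ z\in W.$$

*Proof* Choose $\alpha$ so that the closed ball of radius $2\alpha$ about $-F(\bar z)$ lies in the intersection in (6). Put $W=\{z\in S:\|F(z)-F(\bar z)\|<\alpha\}$. Let $x\in C$, $z\in W$ and $p=P_Sx$. Since $x-p\in T_C(p)\cap J^{-1}N_S(p)$, we have $\langle x-p,F(z)\rangle\ge\alpha\|x-p\|$. Now add $\langle p-z,F(z)\rangle\ge0$ and use monotonicity. □

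**Lemma 2** *Let $\{r_n\}$ be positive and let $\omega$ be a modulus.*

(a) *If $\sum_j\omega(2^{-j})<\infty$, then $\{r_n\}$ is $\omega$-summable if and only if it is summable.*

(b) *$\{r_n\}$ is $\omega'$-summable for some modulus $\omega'$ if and only if $r_n\to0$.*

(c) *If $\{r_n\}$ is nonincreasing, it is $\omega$-summable if and only if $\sum_{n=1}^Nr_n=O\bigl(\sum_{j=0}^{N-1}\omega(2^{-j})\bigr)$.*

*Proof* Part (a) follows by summing (9).

For (b), suppose that (9) holds. If $\pi$ is bounded, then $\{r_n\}$ is summable. Otherwise $\pi(n)\to\infty$. In both cases $r_n\to0$. Conversely, if $r_n\to0$, then $\omega'(t)=\sup_nr_n\min\{1,(2^nt)^{1/2}\}$ is a modulus, and we can take $\pi(n)=n$.

For (c), write $\omega_j=\omega(2^{-j})$, $\Omega_N=\sum_{j<N}\omega_j$ and $R_N=\sum_{n\le N}r_n$. The first $N$ indices meet at most $N$ blocks, so (9) gives $R_N\le K\Omega_N$.

Conversely, assume $R_N\le K\Omega_N$ for all $N$. Fill blocks $0,1,\dots$ in turn, making block $j$ as long as possible subject to its sum being at most $4K\omega_j$. It suffices to show that no block is empty while indices remain. Suppose that blocks $0,\dots,j-1$ are nonempty and finite, and let $N$ be the next index. By maximality and monotonicity, each block $i<j$ has sum greater than $2K\omega_i$. Thus $R_N\ge2K\Omega_j$. If $r_N>4K\omega_j$, then also $R_N>4KN\omega_j$. Averaging gives $R_N>K(\Omega_j+N\omega_j)\ge K\Omega_N$, a contradiction. □

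We next construct the norm for the counterexample. In Lemmas 3 and 4, $E$ is infinite-dimensional, uniformly convex and $\omega$-smooth.

Every infinite-dimensional Banach space contains a basic sequence [11, Theorem 1.a.5]. Hence there are unit vectors $z,v,e_1,e_2,\dots$ in $E$ with biorthogonal functionals $z^*,v^*,e_1^*,e_2^*,\dots$ in $E^*$ whose norms are at most some $b$. Let $K_0$ be a constant for (8) on the ball of radius $2$, and let $\eta>0$. Put

$$A=2^{57},\qquad M=9A^2K_0,\qquad t_k=16^{1-k}t_1,\qquad\beta_k=M\omega(t_k)\quad(k\in\mathbf N),$$

where $t_1\in(0,1/10]$ is so small that $\beta_1\le\eta$. Then $\beta_k/16\le\beta_{k+1}\le\beta_k$ and $\beta_k\to0$.

For a summable sequence $\lambda=(\lambda_0,\lambda_1,\dots)$, define

$$L\lambda=\eta\lambda_0z^*+\sum_{k\ge1}\beta_k\lambda_k(e_k^*-t_kz^*),\qquad Q(\lambda)=\eta\lambda_0^2+\sum_{k\ge1}\beta_kt_k\lambda_k^2.$$

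Let $\Lambda$ be the cone of nonnegative sequences with $\sum_{k\ge1}\lambda_k\le\lambda_0$, and set

$$G(x)=\sup_{\lambda\in\Lambda}\bigl\{\langle x,L\lambda\rangle-\tfrac12Q(\lambda)\bigr\},\qquad |||x|||^2=\|x\|^2+2G(x)+2G(-x). \tag{10}$$

**Lemma 3** *The supremum in (10) is attained at a unique $\lambda(x)$, and $\nabla G(x)=L\lambda(x)$. Moreover, $|||\cdot|||$ is a uniformly convex, $\omega$-smooth norm with*

$$\|x\|^2\le|||x|||^2\le(1+18b^2\eta)\|x\|^2.$$

*Proof* On $\Lambda$ the expression in braces is at most $3b\eta\lambda_0\|x\|-\eta\lambda_0^2/2$. Hence $0\le G(x)\le\frac92b^2\eta\|x\|^2$, and only the set where $\lambda_0\le6b\|x\|$ matters. This set is compact in the product topology, and the expression is continuous on it because $\beta_k\to0$. So a maximizer exists. It is unique by strict concavity. The function $G$ is convex and positively homogeneous of degree two, and $L\lambda(x)\in\partial G(x)$.

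Let $x,x'$ be distinct points of the unit ball. Put

$$t=\|x-x'\|,\qquad \Delta=\lambda(x)-\lambda(x'),\qquad X=\eta|\Delta_0|+\sum_{k\ge1}\beta_k|\Delta_k|.$$

Then $\|L\Delta\|\le2bX$. Adding the optimality conditions for the two maximizers gives

$$Q(\Delta)\le\langle x-x',L\Delta\rangle\le2btX.$$

The terms of $X$ with $t_k<t$ add up to at most $12bM\omega(t)$. Applying the Cauchy–Schwarz inequality to the others, we get

$$X\le\Bigl(\eta+\sum_{t_k\ge t}\frac{\beta_k}{t_k}\Bigr)^{1/2}(2btX)^{1/2}+12bM\omega(t).$$

For $t_k\ge t$ we have $\beta_k/t_k\le M(\omega(t)/t)(t/t_k)^{1-\gamma}$, and the last factors sum to at most $(1-16^{\gamma-1})^{-1}$. Also $\omega(t)/t\ge\omega(2)/2$. Thus $X\le(K\omega(t)X)^{1/2}+K\omega(t)$ with $K$ independent of $x$ and $x'$, and so $X\le3K\omega(t)$.

It follows that the subgradient selection $x\mapsto L\lambda(x)$ is continuous and therefore is the derivative of $G$. It has modulus $O(\omega)$ on the unit ball.

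The function $|||\cdot|||^2$ is even, convex and homogeneous of degree two, and it satisfies the stated bounds. Hence it is the square of an equivalent norm. The duality mapping of this norm is

$$\hat Jx=Jx+\nabla G(x)-\nabla G(-x),$$

so the norm is $\omega$-smooth. Finally, adding a convex function to $\|\cdot\|^2$ preserves uniform convexity on bounded sets. □

Define

$$v_k=v+\sum_{j\ge k}2^{k-j}e_j,\qquad C=\Bigl\{z+\sum_{k\ge1}\mu_kv_k:\ 0\le\mu_k\le t_k\Bigr\}. \tag{11}$$

Since $\|v_k\|\le3$, the set $C$ is compact and convex, and it lies in the ball of radius $2$. For $x\in C$ with coefficients $\mu_k$, put

$$s(x)=\langle x,v^*\rangle=\sum_k\mu_k,\qquad c_j(x)=\langle x,e_j^*\rangle=\sum_{k\le j}2^{k-j}\mu_k,$$

$$\kappa(x)=\min\{j\in\mathbf N:c_j(x)\ge t_j\},$$

with $\min\emptyset=\infty$. Note that $\|x-z\|\le3s(x)$ and $\kappa(z)=\infty$.

The next lemma says that $\langle v_k,\nabla G(x)\rangle$ is of order $\beta_k$ when $\kappa(x)=k$, and is smaller by a fixed multiple of $\beta_k$ when $\kappa(x)>k+10$. The algorithm will have to pay for each such drop with its step sizes.

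**Lemma 4** *Let $x\in C$ and $k\in\mathbf N$. Then $\hat Jx=Jx+\nabla G(x)$, and the following hold.*

(a) *If $\kappa(x)=k$, then $\langle v_k,\nabla G(x)\rangle\ge2^{-9}\beta_k$ and $\langle x-z,\nabla G(x)-\nabla G(z)\rangle\le20\beta_kt_k$.*

(b) *If $\kappa(x)>k+10$, then $\langle v_k,\nabla G(x)\rangle\le2^{-10}\beta_k$.*

*Proof* Write $c_j=c_j(x)$, so that $0\le c_j<1$. Since $\langle x,z^*\rangle=1$ and $\beta_jt_j\le\eta$, we have $\langle-x,L\lambda\rangle\le0$ on $\Lambda$. Hence $\lambda(-x)=0$, which proves the first assertion.

Put $\lambda=\lambda(x)$ and $\theta=\eta(\lambda_0-1)$. Varying $\lambda_0$ alone shows that $\theta\ge0$, and that $\sum_{j\ge1}\lambda_j=\lambda_0$ if $\theta>0$. Varying $\lambda_0$ and $\lambda_j$ by the same amount shows that

$$\beta_j(c_j-t_j-t_j\lambda_j)\le\theta,\quad\text{with equality if }\lambda_j>0. \tag{12}$$

Thus, for $j\ge1$,

$$\lambda_j>0\ \Longrightarrow\ j\ge\kappa(x)\ \text{ and }\ \beta_jc_j\ge\theta. \tag{13}$$

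If $\theta>0$, some $\lambda_j$ with $j\ge1$ is positive, and (13) gives $\theta\le\eta$. In all cases, therefore, $1\le\lambda_0\le2$. By biorthogonality,

$$\langle v_k,\nabla G(x)\rangle=\sum_{j\ge k}2^{k-j}\beta_j\lambda_j. \tag{14}$$

Together with (13), this proves (b).

Now let $\kappa(x)=k$. With $c_0=0$, we have $c_{k-1}\le16t_k$. Hence for $j\ge k$,

$$c_j=2^{k-1-j}c_{k-1}+\sum_{i=k}^j2^{i-j}\mu_i\le\bigl(8+\tfrac87\bigr)2^{k-j}t_k\le10\cdot2^{k-j}t_k. \tag{15}$$

Also $c_{k+1}\ge c_k/2\ge t_k/2$. Taking $j=k+1$ in (12) gives

$$\theta\ge\frac{\beta_k}{16}\Bigl(\frac12-\frac3{16}\Bigr)t_k=\frac5{256}\beta_kt_k>0.$$

So $\sum_{j\ge1}\lambda_j\ge1$, and (13)–(15) yield

$$\langle v_k,\nabla G(x)\rangle\ge\frac1{10t_k}\sum_{j\ge k}\beta_jc_j\lambda_j\ge\frac{\theta}{10t_k}\ge2^{-9}\beta_k.$$

Finally, (13) shows that $\nabla G(z)$ is a multiple of $z^*$. Hence

$$\langle x-z,\nabla G(x)-\nabla G(z)\rangle=\sum_{j\ge k}\beta_jc_j\lambda_j\le20\beta_kt_k.\qquad\square$$

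The last lemma serves the finite-dimensional case. We denote by $B_m$ the closed Euclidean unit ball of $\mathbf R^m$.

**Lemma 5** *For $m\in\mathbf N_0$ and $\varepsilon\in(0,1]$ there is $\Gamma(m,\varepsilon)\ge1$ with the following property. Let $U\subset B_m$ be nonempty, compact and convex. Let $a_0,\dots,a_N$ be affine functions on $\mathbf R^m$, and let $s_0\le\dots\le s_N$ satisfy $\sup_{B_m}|a_j-a_{j-1}|\le s_j-s_{j-1}$. Let $h_0:U\to\mathbf R$ be convex and lower semicontinuous with $h_0\ge a_0$, and put $h_j=\max\{h_{j-1},a_j\}$. Then*

$$\sum_{j=1}^N\sup_U(h_j-h_{j-1})\le\varepsilon(s_N-s_0)+\Gamma(m,\varepsilon)\sup_U(h_N-h_0).$$

*Proof* For $m=0$ the sum telescopes. Let $m\ge1$ and assume the result for $m-1$. Put

$$\Gamma'=\Gamma(m-1,\varepsilon/7),\qquad\tau=\frac{\varepsilon}{7\Gamma'},\qquad V_0=\frac{\tau^m}{m!},\qquad\delta_j=\sup_U(h_j-h_{j-1}).$$

Starting from $p=0$, we divide the indices into consecutive intervals $(p,q]$. Given $p<N$, define

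$$g=h_p-a_p\ge0,\qquad b_j=a_j-a_p,\qquad Z_j=\{u\in U:g(u)\le s_j-s_p\}.$$

Let $q$ be the first index after $p$ with $\operatorname{vol}Z_q>V_0$, or $q=N$ if there is none. Write $\ell=s_q-s_p$ and $H=\sup_U(h_q-h_p)$.

We first show that

$$\sum_{p<j\le q}\delta_j\le\tfrac57\varepsilon\ell+2\Gamma'H. \tag{16}$$

Since $\delta_q\le H$, we may assume that $\delta_j>0$ for some $p<j<q$. For each such $j$, the function $a_j-h_{j-1}$ attains its maximum $\delta_j$ at a point $u$. There $g(u)<b_j(u)\le s_j-s_p$, so $u\in Z:=Z_{q-1}$.

The compact convex set $Z$ has volume at most $V_0$. Hence it lies within distance $\tau$ of some hyperplane that meets $Z$. Otherwise we could choose $m+1$ points of $Z$, each after the first at distance greater than $\tau$ from the affine hull of its predecessors, and they would span a simplex of volume greater than $V_0$. After a rotation, write $u=(u',u_m)$ and suppose that $|u_m-c|\le\tau$ on $Z$, where $|c|\le1$.

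Let $U'$ be the projection of $Z$ onto the first $m-1$ coordinates. For $p\le j<q$ put

$$a_j'(u')=b_j(u',c)+\tau(s_j-s_p).$$

On $U'$ define $h_p'(u')=\min\{g(u',u_m):(u',u_m)\in Z\}$ and $h_j'=\max\{h'_{j-1},a_j'\}$. For $i\le j$, the gradient of $b_j-b_i$ has length at most $s_j-s_i$. So these data satisfy the hypotheses of the lemma in dimension $m-1$, with $3s_j$ in place of $s_j$. Moreover, for $u\in Z$ and $p\le i\le j<q$,

$$0\le\bigl(a_j'(u')-a_i'(u')\bigr)-\bigl(b_j(u)-b_i(u)\bigr)\le2\tau(s_j-s_i).$$

The left inequality and $h_p'(u')\le g(u)$ give $\sup_{U'}(h_j'-h'_{j-1})\ge\delta_j$. The right inequality, with $i=p$ and $u$ attaining the minimum that defines $h_p'(u')$, gives $\sup_{U'}(h'_{q-1}-h_p')\le H+2\tau\ell$. By the induction hypothesis,

$$\sum_{p<j<q}\delta_j\le\tfrac37\varepsilon\ell+\Gamma'(H+2\tau\ell),$$

and (16) follows.

We next show that, if $q<N$, then

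$$H\le\tau\ell+K\int_U(h_q-h_p),\qquad K:=2(6/\tau)^m/V_0. \tag{17}$$

Suppose $H>\tau\ell$. Choose $j\in(p,q]$ and $\bar u\in U$ with $b_j(\bar u)-g(\bar u)=H$. On $Z_q$ we have $b_j-g\ge-2\ell\ge-2H/\tau$. By concavity,

$$h_q-h_p\ge b_j-g\ge H/2\quad\text{on }(1-\tau/6)\bar u+(\tau/6)Z_q.$$

This set has volume greater than $(\tau/6)^mV_0$, which proves (17).

On the last interval we use $H\le\sup_U(h_N-h_0)$ instead. Since $\operatorname{vol}U\le2^m$, the numbers $H$ add up to at most $\tau(s_N-s_0)+(2^mK+1)\sup_U(h_N-h_0)$. Summing (16) proves the lemma with $\Gamma(m,\varepsilon)=2\Gamma'(2^mK+1)$. □

## 4 Main Results

Throughout this section, $\omega$ is a modulus in the sense of Definition 2 and $\{r_n\}$ is a positive sequence.

**Theorem 1** *Let $E$ be uniformly convex and $\omega$-smooth. If $\{r_n\}$ is not $\omega$-summable, then it is terminating for $E$.*

*Proof* Suppose that (6) holds and $x_n\notin S$ for all $n$. We show that $\{r_n\}$ is $\omega$-summable. We may assume $\sum r_n=\infty$. Put

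$$p_n=P_Sx_n,\qquad d_n=\|x_n-p_n\|>0,\qquad z_n=\Pi_Sx_n,\qquad\Phi_n=D(z_n,x_n)>0.$$

Choose $K$ so that (8) holds on a ball containing every $p_n$ and every point within distance $1$ of some $x_n$. With $\sigma(t)=Kt\omega(t)$, (3) gives

$$\Phi_n\le D(p_n,x_n)\le\sigma(d_n). \tag{18}$$

We first prove strong convergence. Lemma 1 and (7), applied at one fixed point of $S$, give $\sum r_nd_{n+1}<\infty$. Hence $d_{n_i}\to0$ along a subsequence. For $m\ge n_i$ we have $D(p_{n_i},x_m)\le\sigma(d_{n_i})$. By (5), $\sup_{m\ge n_i}\|x_m-p_{n_i}\|\to0$. So $\{x_n\}$ is a Cauchy sequence with a limit $\bar z\in S$. Consequently $p_n\to\bar z$ and $\Phi_n\to0$, and (5) gives $z_n\to\bar z$.

Take $\alpha$ and $W$ from Lemma 1 at $\bar z$. Choose $n_0$ so that $p_n,z_n\in W$ and $\Phi_n\le\sigma(1)$ for $n\ge n_0$. For such $n$, using (7) with $z=z_n$ and with $z=p_{n+1}$, we obtain

$$\Phi_n-\Phi_{n+1}\ge D(x_{n+1},x_n)+\alpha r_nd_{n+1}, \tag{19}$$

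$$\|Jx_n-Jx_{n+1}\|\ge\alpha r_n.$$

If $\|w\|=t\le1$, then (3) and (4) give

$$0\le D(x_{n+1}+w,x_n)\le\sigma(t)+D(x_{n+1},x_n)+\langle w,Jx_{n+1}-Jx_n\rangle.$$

Taking the infimum over such $w$ and using the two preceding estimates, we get

$$\alpha r_nt\le\sigma(t)+\Phi_n\quad(0<t\le1). \tag{20}$$

For $n\ge n_0$, let $\pi(n)$ be the integer $j\ge0$ with $\sigma(2^{-j-1})<\Phi_n\le\sigma(2^{-j})$. Then $\pi$ is nondecreasing and its blocks are finite. Consider a nonempty block $\pi^{-1}(j)=\{m,\dots,m'\}$. For $m\le n<m'$, (18) gives $d_{n+1}>2^{-j-1}$. Summing (19) yields

$$\alpha\sum_{n=m}^{m'-1}r_n\le2^{j+1}\Phi_m\le2K\omega(2^{-j}).$$

For the last index, (20) with $t=2^{-j}$ gives $\alpha r_{m'}\le2K\omega(2^{-j})$. So the block has sum at most $(4K/\alpha)\,\omega(2^{-j})$. Adding the indices $n<n_0$ to block $0$ and enlarging the constant, we obtain (9). □

*Remark 1* By Theorem 1 and Lemma 2(b), every sequence with $\limsup r_n>0$ is terminating for every uniformly convex and uniformly smooth space. This contains [14, Theorem 2] and removes its alternative hypotheses of paramonotonicity and strong convergence.

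**Theorem 2** *Let $E$ be infinite-dimensional, uniformly convex and $\omega$-smooth. Let $\{r_n\}$ be $\omega$-summable and let $\varepsilon>0$. Then there is a uniformly convex, $\omega$-smooth norm with*

$$\|x\|\le|||x|||\le(1+\varepsilon)\|x\|\quad\text{for all }x\in E$$

*for which $\{r_n\}$ is not terminating. Termination fails for a problem in which $C$ is compact, $F$ is constant and $S$ is a singleton satisfying (6).*

*Proof* Take the norm of Lemma 3 with $18b^2\eta\le\varepsilon$, and take $C$ from (11). Let $\hat J$ and $\hat D$ be associated with this norm. The symbols $\|\cdot\|$ and $J$ keep their original meaning.

Let $\pi$ satisfy (9) and put $\pi'(n)=\lfloor\pi(n)/40\rfloor$. The $i$th block of $\pi'$ has sum at most $40K\omega(2^{-40i})$. Since $t_{10i+1}=2^{-40i}t_1$, we have $\omega(2^{-40i})\le\omega(t_{10i+1})/t_1$. Hence there is $\delta>0$ such that

$$\delta\sum_{n:\,\pi'(n)=i}r_n\le2^{-12}\beta_{10i+1}\quad\text{for all }i\in\mathbf N_0. \tag{21}$$

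Let $F\equiv\delta v^*$. For $x\in C$,

$$\langle x-z,\delta v^*\rangle=\delta s(x)\ge\tfrac\delta3\|x-z\|.$$

Thus $S=\{z\}$ and $-F(z)\in\operatorname{int}T_C(z)^\circ$. For a singleton, this is (6).

Run (2) in the new norm from $x_1=z+t_1v_1$, and write $s_n=s(x_n)$. We need three consequences of (2). First, the choice $y=x_n$ and the monotonicity of $\hat J$ show that $\{s_n\}$ is nonincreasing. Second, (7) and (3) give

$$s_n\,\delta\sum_{j=m}^{n-1}r_j\le\hat D(z,x_m)\le\langle x_m-z,\hat Jx_m-\hat Jz\rangle\quad(m<n). \tag{22}$$

Third, suppose $\kappa(x_{j+1})>k$. The coefficient $\mu_k$ of $x_{j+1}$ is then at most $c_k(x_{j+1})<t_k$. So $y=x_{j+1}+tv_k$ belongs to $C$ for small $t>0$, and (2) gives

$$\langle v_k,\hat Jx_j-\hat Jx_{j+1}\rangle\le\delta r_j. \tag{23}$$

Assume that $x_n=z$ for all $n\ge N$. Since $\kappa(x_1)=1$ and $\kappa(z)=\infty$, for every $k\in\mathbf N$ there is a last index $\nu(k)<N$ with $\kappa(x_{\nu(k)})\le k$. We claim that for every $i\in\mathbf N_0$ there are $m$ and $k$ such that

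$$m=\nu(k),\qquad\kappa(x_m)=k\le10i+1,\qquad s_m\le At_k,\qquad\pi'(m)\ge i. \tag{24}$$

This is impossible for $i>\pi'(N)$, so the claim proves the theorem.

For $i=0$, take $k=1$ and $m=\nu(1)$, and note that $s_m\le s_1=t_1$.

Suppose that (24) holds for $i$, and let $n=\nu(k+10)\ge m$. Since $\|x_m-x_{n+1}\|\le6s_m\le6At_k$, the choice of $M$ gives

$$|\langle v_k,Jx_m-Jx_{n+1}\rangle|\le18AK_0\,\omega(t_k)=\frac{2\beta_k}{A}\le2^{-11}\beta_k.$$

Because $m=\nu(k)$, inequality (23) holds for all $j\ge m$. Also $\kappa(x_{n+1})>k+10$. Summing (23) and applying Lemma 4, we obtain

$$\delta\sum_{j=m}^nr_j\ge\langle v_k,\hat Jx_m-\hat Jx_{n+1}\rangle\ge(2^{-9}-2^{-10}-2^{-11})\beta_k=2^{-11}\beta_k.$$

On the other hand, by (21), the sum of $\delta r_j$ over any single block of $\pi'$ with number at least $i$ is at most $2^{-12}\beta_{10i+1}\le2^{-12}\beta_k$. It follows that $\pi'(n)\ge i+1$. It also follows that $\delta r_n\le2^{-12}\beta_k$, and hence

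$$\delta\sum_{j=m}^{n-1}r_j\ge2^{-12}\beta_k.$$

Since $\|x_m-z\|\le3At_k$, Lemma 4(a) and (8) bound the right side of (22) by

$$20\beta_kt_k+9A^2K_0\,\omega(t_k)t_k=21\beta_kt_k.$$

Therefore $s_n\le2^{17}t_k=At_{k+10}$.

Put $k'=\kappa(x_n)\le k+10$. Then $n=\nu(k')$ and $s_n\le At_{k'}$. So $n$ and $k'$ satisfy (24) for $i+1$. □

The two theorems combine into the following criterion.

**Theorem 3** *Let $E$ be any infinite-dimensional, uniformly convex and $\omega$-smooth Banach space. The following are equivalent:*

(i) *$\{r_n\}$ is not $\omega$-summable;*

(ii) *$\{r_n\}$ is terminating for every uniformly convex, $\omega$-smooth Banach space;*

(iii) *for some $\varepsilon>0$, $\{r_n\}$ is terminating for every uniformly convex, $\omega$-smooth norm on $E$ that lies between $\|\cdot\|$ and $(1+\varepsilon)\|\cdot\|$.*

*Proof* Theorem 1 gives (i) ⇒ (ii), the implication (ii) ⇒ (iii) is trivial, and Theorem 2 gives (iii) ⇒ (i). □

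The proof of Theorem 2 uses a new direction at each scale. The next theorem shows that no such example fits in finitely many dimensions.

**Theorem 4** *Let $E\ne\{0\}$ be finite-dimensional, smooth and strictly convex. Then $\{r_n\}$ is terminating for $E$ if and only if $\sum r_n=\infty$.*

*Proof* Necessity is Example 1. For sufficiency, suppose that (6) holds and $x_n\notin S$ for all $n$. We show that $\sum r_n<\infty$.

Identify $E$ and $E^*$ with $\mathbf R^d$ so that the pairing is the scalar product, and let $|\cdot|$ be the Euclidean norm. Let $R$ be the orthogonal projection onto $V=\operatorname{span}(C-C)$. The sequences $p_n=P_Sx_n$ and $y_n=RJx_n$ are bounded. Define the unit vectors

$$u_n=\frac{x_{n+1}-p_{n+1}}{|x_{n+1}-p_{n+1}|}\in V.$$

Finitely many of the neighborhoods in Lemma 1 cover the closure of $\{p_n\}$. So (7) provides $\alpha>0$ with $\langle u_n,y_n-y_{n+1}\rangle\ge\alpha r_n$ for all $n$.

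For $m>n$ we have $D(p_{n+1},x_m)\le D(p_{n+1},x_{n+1})$. By (4) with $w=x_{n+1}$, this implies $\langle u_n,y_{n+1}-y_m\rangle\ge0$. Hence

$$\langle u_n,y_n-y_m\rangle\ge\alpha r_n\quad\text{for all }m>n. \tag{25}$$

We next bound the length of the path $\{y_n\}$. Choose $c$ in the relative interior of $C$ and $\varrho>0$ with $c+\varrho(B_d\cap V)\subset C$. Put $\xi_n=Jx_n-Jx_{n+1}-r_nF(x_{n+1})$. Testing (2) on this ball and using the identity in (7), we get

$$\varrho|R\xi_n|\le\langle x_{n+1}-c,\xi_n\rangle\le D(c,x_n)-D(c,x_{n+1})+r_n|x_{n+1}-c|\,|F(x_{n+1})|.$$

Since $\{x_n\}$ and $\{F(x_{n+1})\}$ are bounded, there is $K\ge\alpha$ such that

$$\sum_{n=1}^N|y_n-y_{n+1}|\le K\sum_{n=1}^Nr_n+K\quad\text{for all }N. \tag{26}$$

Apply Lemma 5 with $U=B_d$, $\varepsilon=\alpha/(2K)$, $a_j(u)=\langle u,y_{N+1-j}\rangle$, $h_0=a_0$ and $s_j-s_{j-1}=|y_{N+1-j}-y_{N+2-j}|$. By (25), $\sup_U(h_j-h_{j-1})\ge\alpha r_{N+1-j}$. Together with (26), this gives

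$$\alpha\sum_{n=1}^Nr_n\le\frac\alpha2\sum_{n=1}^Nr_n+\frac\alpha2+\Gamma(d,\varepsilon)\sup_{m,n}|y_m-y_n|.$$

Thus the partial sums of $\{r_n\}$ are bounded. □

*Remark 2* Theorem 3 is exact for a class of norms, and for its intersection with any neighborhood of one of its members in infinite dimension. It does not describe the terminating sequences of each individual infinite-dimensional norm. We obtain such a description only under the Dini condition of the next section.

## 5 Applications

We first decide when the Euclidean condition $\sum r_n=\infty$ remains sufficient.

**Corollary 1** *For a modulus $\omega$, the following are equivalent:*

(i) *every positive sequence with $\sum r_n=\infty$ is terminating for every uniformly convex, $\omega$-smooth Banach space;*

(ii) $\displaystyle\int_0^1\frac{\omega(t)}t\,dt<\infty$.

*Proof* Condition (ii) is equivalent to $\sum_j\omega(2^{-j})<\infty$. If it holds, apply Lemma 2(a) and Theorem 1. If it fails, $r_n=\omega(2^{-n})$ is $\omega$-summable and has infinite sum. Theorem 2, applied to $\ell^2$, shows that (i) fails. □

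*Example 2* For $1<p<\infty$, the duality mapping of $L^p$ is Hölder continuous on bounded sets with exponent $\min\{p-1,1\}$; see [1, 18]. Hence $L^p$ and its closed subspaces are $\omega$-smooth with $\omega(t)=t^{\min\{p-1,1/2\}}$. By Corollary 1 and Example 1, a sequence is terminating for any of these nonzero spaces if and only if $\sum r_n=\infty$. This covers $\ell^p$ and the Sobolev spaces $W^{k,p}$ with their usual norms.

Next we consider the spaces studied in [14], with no modulus prescribed.

**Corollary 2** *Let $E\neq\{0\}$ be uniformly convex and uniformly smooth. A positive sequence $\{r_n\}$ is terminating for every equivalent uniformly convex and uniformly smooth norm on $E$ if and only if*

(i) *$\sum r_n=\infty$, when $\dim E<\infty$;*

(ii) *$\limsup r_n>0$, when $\dim E=\infty$.*

*Proof* Part (i) is Theorem 4, and sufficiency in (ii) is Remark 1. Suppose that $\dim E=\infty$ and $r_n\to0$. By Lemma 2(b), $\{r_n\}$ is $\omega_1$-summable for some modulus $\omega_1$. The space $E$ is $\omega_2$-smooth for some modulus $\omega_2$. Now apply Theorem 2 with $\omega=\omega_1+\omega_2$. □

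Thus the condition $\liminf r_n>0$ in [14, Theorem 2] can be weakened to $\limsup r_n>0$ and no further, even for constant $F$.

Finally, for nonincreasing step sizes the criterion reduces to a comparison of two partial sums.

**Corollary 3** *Let $\omega$ be a modulus. A nonincreasing positive sequence $\{r_n\}$ is terminating for every uniformly convex, $\omega$-smooth Banach space if and only if*

$$\sup_{N\in\mathbf N}\ \frac{r_1+\dots+r_N}{\omega(1)+\omega(2^{-1})+\dots+\omega(2^{1-N})}=\infty.$$

*Proof* Combine Lemma 2(c) with Theorem 3 for $E=\ell^2$. □

*Example 3* Let $0<a\le1$ and $\omega(t)=(\log(e^2+1/t))^{-a}$, so that $\omega(2^{-j})$ is of order $j^{-a}$. For $c>0$, the steps $r_n=n^{-c}$ are terminating for every uniformly convex, $\omega$-smooth space if and only if $c<a$. For a finite-dimensional smooth and strictly convex space, they are terminating if and only if $c\le1$.
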